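# Shape regularity without independence: exact rates for local regression maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bettinger, Portier and Saumard proved that, for independent observations, every shape-regular VC local map with cells of the right volume estimates a Lipschitz function at the rate $(\log n/n)^{1/(d+2)}$. We extend this theorem to covariates that depend on past responses, without stationarity or mixing, and we determine its exact form in every $L_p$-norm. Dependence is measured by the $q$-th moment of a conditional log-likelihood ratio. Up to an explicit logarithmic factor, the rate is $n^{-1/D}$ with $D=d+2+\min(d,p)(1/q-2/p)_+$. A matching lower bound, logarithm included, holds for a regular grid refined by one CART split per cell. The original theorem is the independent case with $p=\infty$. For $p<\infty$ we also remove its logarithm.

## 1 Introduction

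We wish to recover a function $g$ on $\mathbb R^d$ from observations $Y_t=g(X_t)+\varepsilon_t$, $t=1,\dots,n$. A local regression estimator averages the responses whose covariates fall in a cell $\mathcal V(x)$ around the point $x$. Histograms, nearest neighbors and regression trees [9] are of this form. For independent data and Lipschitz $g$, the optimal rates are $n^{-1/(d+2)}$ in $L_p$ with $p<\infty$, and $(\log n/n)^{1/(d+2)}$ in sup-norm [19].

The main result of Bettinger, Portier and Saumard [2, Theorem 12] gives the second rate whenever the cells belong to a Vapnik–Chervonenkis (VC) class, have the right volume, and are *shape-regular*, meaning that $\operatorname{diam}(V)^d$ is at most a constant times the volume of $V$. The cells may be chosen using all the responses. The recent version [3] has the same rate and still assumes independent, identically distributed (i.i.d.) observations. Purely random partitions are studied in [4].

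The proof in [2] conditions on all the covariates and then treats the noise variables as independent and centered. This step fails in an autoregression or a sequential experiment, where later covariates reveal earlier noise. Some particular estimators have been analyzed under dependence. Davis and Nielsen [11] prove concentration of trees and consistency of forests for nonlinear autoregressions. Gao, Hou and Lin [12] control nearest neighbor radii under mixing, and Dasgupta and So [10] prove online consistency of the nearest neighbor rule for dominated processes.

General VC classes with feedback have been studied in online learning. There, the conditional law of $X_t$ is assumed to have a bounded density with respect to a fixed measure [18, 14, 6], or to satisfy a weaker constraint such as a bounded $f$-divergence [7, 5]. The resulting bounds concern sums over the whole sample. Local regression needs bounds that scale with the content of a small cell.

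We attach to each observation its *information* $\ell_t$, the positive part of the log-density of $X_t$ given the past. When the empirical $q$-th moment of $(\ell_t)$ is bounded, Theorem 7 gives the following $L_p$ rates for all shape-regular VC maps with suitably sized cells.

| Range of $p$ | Rate |
|---|---|
| $p\le 2q$ | $n^{-1/(d+2)}$ |
| $2q<p\le d$ | $n^{-1/(d+p/q)}$ |
| $p>\max(2q,d)$ | $n^{-1/(d+2+d/q-2d/p)}$ |

Here $n$ is replaced by $n/\log n$ when $p=q=\infty$, and in the first and last rows when $q=1$. Theorem 9 shows that no entry can be improved, whatever the size of the cells. So shape regularity preserves the classical exponent exactly when $p\le2q$. The main tool is a self-normalized VC inequality in which a cell pays only for the information of its own observations.

Several ideas come from earlier work. Embedding a dominated process in a larger i.i.d. sample, and comparing sets with a net along this embedding, is due to Haghtalab, Roughgarden and Shetty [14]; see also [6]. Block and Polyanskiy [7] truncate the likelihood ratio at one level, whereas we use all levels at once. Localized chaining is classical for i.i.d. data [13], and the functional $H$ below is the $L_{2,1}$-norm known from multiplier inequalities [16]. The lower bound builds on binary search with repeated queries [17, 1, 14].

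Section 2 describes the model and Section 3 gives the deviation bound. Section 4 contains the main theorem. Section 5 treats nearest neighbors and trees, and states the lower bound. Proofs and auxiliary results are in Sections 6 and 7.

## 2 Mathematical background

### 2.1 Regression set-up

Fix $n\ge2$, $\delta\in(0,1/3)$ and a lag $\tau\ge1$. The pairs $(X_t,Y_t)\in S_X\times\mathbb R$, with $S_X\subset\mathbb R^d$, are adapted to a filtration $(\mathcal F_t)_{t\ge1-\tau}$. The function $g$ is $L$-Lipschitz on $S_X$, and $L(V)\le L$ is its Lipschitz constant on $V$. We set $\varepsilon_t=Y_t-g(X_t)$ and write $\lambda$ for Lebesgue measure.

**(E)** For all $t$ and $u\in\mathbb R$, $\ \mathbb E[e^{u\varepsilon_t}\mid\mathcal F_{t-1},X_t]\le e^{\sigma^2u^2/2}$.

**(A)** There is a fixed probability measure $\mu$ on $S_X$ such that the law of $X_t$ given $\mathcal F_{t-\tau}$ has a jointly measurable density $\rho_t$ with respect to $\mu$.

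The estimators do not use $\mu$ or $\rho_t$. Define
$$\ell_t=\max\{0,\log\rho_t(X_t)\},\qquad |\ell|_q=\Big(\frac1n\sum_{t=1}^n\ell_t^q\Big)^{1/q},\qquad|\ell|_\infty=\max_t\ell_t .$$

**(I)** For some $q\in[1,\infty]$ and $K\ge1$, we have $|\ell|_q\le K$ with probability at least $1-\delta$. The number $K$ may depend on $n$ and $\delta$.

**Example 1 (independent data).** For an i.i.d. sample, take $\tau=1$ and let $\mu$ be the law of $X_1$. Then $\rho_t=1$, and (I) holds with $q=\infty$ and $K=1$.

**Example 2 (autoregression).** Let $X_t=(Y_{t-1},\dots,Y_{t-d})$, where the conditional densities of each $Y_t$ given $\mathcal F_{t-1}$ are uniformly bounded. With $\tau=d+1$, the law of $X_t$ given $\mathcal F_{t-\tau}$ has a bounded Lebesgue density. Taking $d\mu\propto(1+\|x\|)^{-d-1}dx$ gives $\ell_t\le C+(d+1)\log(1+\|X_t\|)$. Hence (I) holds with $q=\infty$ and $K=O(\log n)$ if the path grows at most polynomially with probability $1-\delta$.

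**Example 3 (sequential designs).** Let $\rho_t$ be chosen from the past in any way. Markov's inequality gives two criteria.

- If $\mathbb E\rho_t(X_t)^\alpha\le M$ for all $t$, with $\alpha>0$, then $|\ell|_\infty\le\alpha^{-1}\log(nM/\delta)$ with probability at least $1-\delta$.
- If $\mathbb E\ell_t^q\le M^q$ for all $t$, then $|\ell|_q\le M\delta^{-1/q}$ with probability at least $1-\delta$.

The case $q=1$ only asks for a bounded expected Kullback–Leibler divergence, since $\mathbb E\ell_t\le\mathbb E\int\rho_t\log\rho_t\,d\mu+1/e$.

### 2.2 Local regression maps

We use the terminology of [2].

**Definition 1.** A local map assigns to each $x\in S_X$ a Borel set $\mathcal V(x)\subset S_X$ containing $x$. It may depend on the whole sample. It is *VC with dimension $v$* if its values lie in a deterministic class $\mathcal A$ of VC dimension at most $v$.

With $N(A)=\#\{t:X_t\in A\}$ and $0/0=0$, the estimator is
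$$\hat g_{\mathcal V}(x)=\frac1{N(\mathcal V(x))}\sum_{t:\,X_t\in\mathcal V(x)}Y_t .$$
Throughout, $1\le v\le n$ and $\Lambda=\log((n+1)^v/\delta)$. As usual, suprema over $\mathcal A$ and the estimator are assumed measurable. The letters $C,c$ denote positive constants that may change from line to line.

## 3 A deviation bound for local map estimators

### 3.1 The variance term

For a deterministic cutoff $s\in(0,\infty]$, let
$$W_s(A)=\sum_{t:\,X_t\in A,\ \ell_t\le s}\varepsilon_t,\qquad H_s(A)=\int_0^\infty\sqrt{\#\{t:X_t\in A,\ u^2<\ell_t\le s\}}\;du .$$
The main case is $s=\infty$. A finite cutoff is needed only for the middle row of the table.

**Theorem 2.** Assume (E) and (A). Let $\mathcal A$ have VC dimension at most $v$, let $B$ be a fixed Borel set, and put $m_B=n\mu(B)+v$. For each $z\ge1$, with probability at least $1-e^{-z}$, every $A\in\mathcal A$ with $A\subset B$ and $N(A)\ge1$ satisfies
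$$|W_s(A)|\le C\sigma\left[\sqrt{N(A)\Big(v\log\Big(e+\frac{m_B}{N(A)}\Big)+z\Big)}+\sqrt v\,H_s(A)\right].\tag{1}$$
The constant $C$ depends only on $\tau$.

No bound on the densities $\rho_t$ is required. The next lemma relates the last term to moments. Set $w_1=\log(en)$, $w_r=(r/(r-1))^2$ for $1<r<\infty$, and $w_\infty=1$.

**Lemma 3.** For $r\in[1,\infty]$ and $N(A)\ge1$, with the usual maximum when $r=\infty$,
$$H_s(A)^2\le w_r\,N(A)\Big(\frac1{N(A)}\sum_{t:\,X_t\in A,\ \ell_t\le s}\ell_t^r\Big)^{1/r}.$$

### 3.2 A pointwise error bound

**Theorem 4.** Assume (E), (A) and (I), and let $\mathcal V$ be VC with dimension $v$. With probability at least $1-2\delta$, for all $x$ such that $N_x=N(\mathcal V(x))\ge1$,
$$|\hat g_{\mathcal V}(x)-g(x)|\le C\sigma\sqrt{\frac{\Lambda+v\,w_qK\,(n/N_x)^{1/q}}{N_x}}+L(\mathcal V(x))\operatorname{diam}\mathcal V(x),$$
where $C$ depends only on $\tau$.

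The factor $(n/N_x)^{1/q}$ appears because a design may spend all of its information in one cell.

## 4 Shape regularity

### 4.1 Minimal mass assumption

The law of the covariates is replaced by the random measure
$$\bar P(A)=\frac1n\sum_{t=1}^n\int_A\min(\rho_t,n)\,d\mu .$$
In Example 1, $\bar P$ is the law of $X_1$.

**(X)** There is a function $b>0$ such that, almost surely, $\bar P(\mathcal V(x))\ge b(x)\lambda(\mathcal V(x))$ for all $x\in S_X$.

This assumption only concerns a time average. For instance, on $[0,1]^d$ with $\mu=\lambda$, it holds as soon as a fixed fraction of the covariates is drawn uniformly.

**Proposition 5.** Assume (A), and let $\mathcal A$ have VC dimension at most $v$. There is $C_0$, depending only on $\tau$, such that with probability at least $1-\delta$,
$$n\bar P(A)\le2N(A)+C_0\Lambda\qquad\text{for all }A\in\mathcal A .$$

### 4.2 Rates for shape-regular local maps

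**Definition 6.** A VC local map is *$(\delta,n)$-large* if $\max\{N(\mathcal V(x)),n\bar P(\mathcal V(x))\}\ge2C_0\Lambda$ for all $x$. It is *$\gamma$-shape-regular* if $\operatorname{diam}(\mathcal V(x))^d\le\gamma\lambda(\mathcal V(x))$ for all $x$.

For $p\in[1,\infty]$, define
$$D=d+2+\min(d,p)\Big(\frac1q-\frac2p\Big)_+,\qquad r_p=\Big(\frac{v\,\omega K}{n}\Big)^{1/D},$$
where $\omega=\log(en)$ if $q=1$ and $p\notin(2,d]$, and $\omega=1$ otherwise. Norms $\|\cdot\|_p$ are taken with respect to $\lambda$.

**Theorem 7.** Assume (E), (A), (I) and (X). Let $\mathcal V$ be VC with dimension $v$, $(\delta,n)$-large and $\gamma$-shape-regular. Suppose that $h^d/a\le\lambda(\mathcal V(x))\le ah^d$ for all $x$, where $h>0$ and $a\ge1$ are deterministic.

(i) If $h\ge\max\{(\Lambda/n)^{1/(d+2)},r_\infty\}$, then with probability at least $1-3\delta$, for all $x\in S_X$,
$$|\hat g_{\mathcal V}(x)-g(x)|\le C\Big(\sigma b(x)^{-\frac12}+\sigma b(x)^{-\frac12-\frac1{2q}}+L(\mathcal V(x))\gamma^{1/d}\Big)h .$$
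Here $C$ depends only on $\tau,q,a$.

(ii) Let $S_X=[0,1]^d$, let $b$ be constant, and let $p<\infty$. If $r_p\le h\le1$, then with probability at least $1-3\delta$,
$$\|\hat g_{\mathcal V}-g\|_p\le C\delta^{-1/p}h .$$
Here $C$ depends only on $\tau,q,a,p,d,\gamma,b,\sigma,L$.

For i.i.d. data, $r_\infty=(v/n)^{1/(d+2)}\le(\Lambda/n)^{1/(d+2)}$. Part (i) with $b=\kappa f_X$ is then Theorem 12 of [2]. The largeness threshold $8\log(4(2n+1)^v/\delta)$ used there can be kept in this case. Indeed, largeness serves only to obtain $N\ge n\bar P/4$ on the cells, which then follows from Theorem B below. Part (ii) gives the rate $(v/n)^{1/(d+2)}$, with no logarithm and no upper bound on the design density.

For dependent data, the rate of [2] is unchanged when $q=\infty$ and $K=O(\log n)$. This allows conditional densities as large as any power of $n$. At the other extreme, a bounded Kullback–Leibler divergence gives $(\log n/n)^{1/(d+2)}$ in $L_2$ and $(\log n/n)^{1/(2d+2)}$ in sup-norm.

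## 5 Data-dependent local regression maps

In this section $S_X=[0,1]^d$.

### 5.1 Nearest neighbors and CART-like trees

In practice one tunes the number of points in a cell rather than its volume.

**Corollary 8.** Assume (E), (A), (I), and $\bar P\ge b\lambda$ almost surely for a constant $b>0$. Let $h\le1$ and suppose $k=\lceil nh^d\rceil\ge\Lambda$. Let $\mathcal V$ be either of the following:

- the $k$-nearest neighbors map, with $v=d+1$;
- the leaf map of any tree whose leaves are rectangles with side ratios at most $\beta$, each containing between $k$ and $\beta k$ points, with $v=2d$.

If $h\ge\max\{(\Lambda/n)^{1/(d+2)},r_\infty\}$, then $\sup_x|\hat g_{\mathcal V}(x)-g(x)|\le Ch$ with probability at least $1-3\delta$. If $p<\infty$ and $h\ge r_p$, then $\|\hat g_{\mathcal V}-g\|_p\le C\delta^{-1/p}h$ with probability at least $1-3\delta$. The constant $C$ does not depend on $n,K,h,\delta$.

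### 5.2 A matching lower bound

Let $1/h$ be a positive integer, and divide $[0,1]^d$ into cubes of side $h$. Split each cube once along the first coordinate, at a relative position in $[1/3,2/3]$ that minimizes the residual sum of squares. Call the resulting estimator $\hat g_h$. Its map is VC with $v=2d$ and is $3d^{d/2}$-shape-regular. It meets the volume condition with $a=3$.

**Theorem 9.** Let $d\ge1$ and $p,q\in[1,\infty]$. There are $c>0$ and $n_0$, depending only on $d,p,q$, with the following property. For all $n\ge n_0$, all $K\in[3,\sqrt n]$ and every $h$, there are a $1$-Lipschitz function $g$ and a sequential design with independent standard Gaussian noise such that

- (A) holds with $\tau=1$ and $\mu=\lambda$;
- almost surely, $|\ell|_q\le K$ and $\bar P\ge\lambda/2$;
- $\mathbb P(\|\hat g_h-g\|_p\ge c\,r_p)\ge c$.

The other term in Theorem 7(i), of order $(\log n/n)^{1/(d+2)}$, is already necessary for i.i.d. data [19]. Hence, for fixed $v=2d$ and $\delta$, Theorem 7 has the exact order in $n$ and $K$ for all $p$ and $q$. In particular, when $q=\infty$, the sup-norm rate of [2] is guaranteed if and only if $K=O(\log n)$.

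Theorem 9 concerns the guarantee that shape regularity can provide. It is not a minimax bound over all estimators, since the design exploits the freedom to place a split at an arbitrarily precise position. We do not claim that the dependence on $v$ or $\delta$ is optimal.

## 6 Proofs

Dominated sequences, the extra point $\partial$ and the measure $\nu$ are defined in Section 7.

### Proof of Theorem 2

For an interval $I$, let $W_I(A)$ and $N_I(A)$ be the noise sum and the count over the times $t$ with $X_t\in A$ and $\ell_t\in I\cap[0,s]$. We use the intervals $I=[0,2^j]$ for $j\ge0$ and $I=(2^{j-1},2^j]$ for $j\ge1$.

Fix such an interval. Put $\xi_t=X_t$ if $\ell_t\in I\cap[0,s]$, and $\xi_t=\partial$ otherwise. For $A\subset S_X$,
$$\mathbb P(\xi_t\in A\mid\mathcal F_{t-\tau})\le e^{2^j}\mu(A).$$
Moreover $\sigma(\mathcal F_{t-\tau},\xi_t)\subset\sigma(\mathcal F_{t-1},X_t)$. So along each residue class of $t$ modulo $\tau$, the sequence $(\xi_t,\varepsilon_t)$ is $2e^{2^j}$-dominated. We pad it to length $n$ with copies of $(\partial,0)$.

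Apply Lemma 11 to each class and each interval, with $z+j+\log(4\tau)$ in place of $z$. The failure probabilities sum to at most $e^{-z}$. The function $y\mapsto y\log(e+m_B/y)$ is increasing, and $j\le v2^j$. Summing over the residue classes, we obtain, simultaneously for all $I$ and $A$,
$$|W_I(A)|\le C\sigma\sqrt{N_I(A)\Big(v2^j+v\log\Big(e+\frac{m_B}{N_I(A)}\Big)+z\Big)}.\tag{2}$$
Terms with a zero count are understood to vanish.

Now fix $A$, and write $N=N(A)$ and $\Theta=\log(e+m_B/N)+z/v\ge1$. Choose $j_0\ge0$ with $\Theta\le2^{j_0}<2\Theta$. By (2) and monotonicity,
$$|W_{[0,2^{j_0}]}(A)|\le C\sigma\sqrt{Nv\Theta}.$$
This is the first term of (1).

For $j>j_0$, let $I_j=(2^{j-1},2^j]$ and $N_j=N_{I_j}(A)$. We have
$$\log(e+m_B/N_j)+z/v\le\Theta+\log(N/N_j),\qquad \log(N/N_j)\le2^j+(N/N_j)e^{-2^j}.$$
Since $\Theta\le2^j$, inequality (2) gives
$$|W_{I_j}(A)|\le C\sigma\sqrt v\,\Big(\sqrt{2^jN_j}+\sqrt N\,e^{-2^{j-1}}\Big).$$
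The second terms sum to at most $C\sigma\sqrt{vN}$, which is absorbed in the first term of (1). Finally, the integrand of $H_s(A)$ is at least $\sqrt{N_j}$ on $(2^{(j-2)/2},2^{(j-1)/2}]$. These intervals are disjoint and have length $c2^{j/2}$, so $\sum_j\sqrt{2^jN_j}\le CH_s(A)$. ∎

### Proof of Lemma 3

The case $r=\infty$ is immediate. Otherwise write $N=N(A)$, and let $T$ be the sum of $r$-th powers in the statement. We may assume $T>0$.

For $r>1$, the count in the definition of $H_s(A)$ is at most $\min(N,Tu^{-2r})$. Splitting the integral at $u_0=(T/N)^{1/(2r)}$ gives $H_s(A)\le\sqrt N\,u_0\,r/(r-1)$.

For $r=1$, arrange the values $\ell_t\mathbf 1\{\ell_t\le s\}$ with $X_t\in A$ as $y_1\ge\dots\ge y_N$. By the Cauchy–Schwarz inequality,
$$H_s(A)=\sum_{i=1}^N\sqrt{y_i}\,(\sqrt i-\sqrt{i-1})\le\Big(T\sum_{i=1}^N\frac1i\Big)^{1/2}\le\sqrt{T\log(en)}.\qquad∎$$

### Proof of Theorem 4

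When $N_x\ge1$, the Lipschitz property gives
$$|\hat g_{\mathcal V}(x)-g(x)|\le|W_\infty(\mathcal V(x))|/N_x+L(\mathcal V(x))\operatorname{diam}\mathcal V(x).\tag{3}$$
Apply Theorem 2 with $B=S_X$, $s=\infty$ and $z=\log(1/\delta)$. Since $m_B\le2n$, we have $v\log(e+m_B/N_x)+z\le C\Lambda$. On the event $|\ell|_q\le K$, Lemma 3 gives $H_\infty(\mathcal V(x))^2\le w_qN_xK(n/N_x)^{1/q}$. ∎

### Proof of Proposition 5

Enlarge the filtration with independent uniform variables $U_t$, revealed at time $t$. Put $\xi_t=X_t$ if $U_t\rho_t(X_t)\le n$, and $\xi_t=\partial$ otherwise. Given $\mathcal F_{t-\tau}$, the law of $\xi_t$ has density $\min(\rho_t,n)$ on $S_X$.

Fix a residue class modulo $\tau$. After padding, $(\xi_t,0)$ is $2n$-dominated along it. With sums over this class, set
$$N'(A)=\sum_t\mathbf 1_A(\xi_t),\qquad\Pi(A)=\sum_t\int_A\min(\rho_t,n)\,d\mu\le n^2\mu(A).$$
Let $z=\log(3\tau/\delta)$. By Theorem A there is a deterministic net $\mathcal N\subset\mathcal A$, with $\log|\mathcal N|\le Cv\log(n+1)$, such that each $A\in\mathcal A$ has some $A'\in\mathcal N$ with $\mu(A\triangle A')\le n^{-2}$.

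A Bernoulli variable $\chi$ of mean $\pi$ satisfies $\mathbb Ee^{-\chi}\le e^{-\pi/2}$. Successive conditioning therefore gives $\mathbb E\exp(\Pi(A')/2-N'(A'))\le1$. So with probability at least $1-e^{-z}$,
$$\Pi(A')\le2N'(A')+2(z+\log|\mathcal N|)\qquad\text{for all }A'\in\mathcal N.\tag{4}$$

Next we use the representation of Lemma 10, in which $J\le18n(n+z)$. With probability at least $1-e^{-z}$, every $N'(A'\setminus A)$ is at most $\#\{j\le J:Z_j\in A'\setminus A\}$. We have $J\nu(A'\setminus A)\le9(1+z)$. By Sauer's lemma, the class of differences of members of $\mathcal A$ has log-shattering coefficient at $2J$ bounded by
$$2v\log(2eJ/v)\le Cv\log(n+1)+2v\log(1+z/v)\le C\Lambda .$$
Theorem B then shows that $\sup_AN'(A'\setminus A)\le C\Lambda$ with probability at least $1-2e^{-z}$.

On this event and (4),
$$\Pi(A)\le\Pi(A')+1\le2N'(A)+C\Lambda .$$
Sum over the $\tau$ classes. The counts $N'(A)$ add up to at most $N(A)$, and the total failure probability is at most $\delta$. ∎

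### Proof of Theorem 7

On the event of Proposition 5, largeness implies $N_x\ge n\bar P(\mathcal V(x))/4$, whichever term attains the maximum in Definition 6. Hence, for all $x$,
$$N_x\ge\frac{b(x)\,nh^d}{4a},\qquad\operatorname{diam}\mathcal V(x)\le(a\gamma)^{1/d}h.\tag{5}$$
Apart from the VC property, the rest of the proof uses the map only through (5).

Part (i) follows by inserting (5) in Theorem 4, because $\Lambda\le nh^{d+2}$ and $vw_qK\le Cnh^{d+2+d/q}$.

For part (ii), we work on the event where (5) holds and $|\ell|_q\le K$. It has probability at least $1-2\delta$. The bias term in (3) is at most $Ch$, so only the noise term remains. Put $m=nh^d$. Since $K\ge1$ and $r_p\le h\le1$,
$$v\omega K/m\le h^{D-d},\qquad v/m\le h^2\le1.\tag{6}$$

*Step 1: localization.* Divide $[0,1]^d$ into cubes $Q_j$ of side $1/\lceil1/h\rceil$. Let $B_j$ be the set of points of $S_X$ within distance $(a\gamma)^{1/d}h$ of $Q_j$. Then $\mathcal V(x)\subset B_j$ for $x\in Q_j$, and each point lies in at most $C$ of the sets $B_j$.

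Fix a cutoff $s$, to be chosen below. Let $\zeta_j$ be the least integer $z\ge1$ for which (1) holds for all admissible $A\subset B_j$. By Theorem 2, $\mathbb P(\zeta_j>z)\le e^{-z}$ for every integer $z\ge1$. By (5) and (6), for $x\in Q_j$,
$$\frac{|W_s(\mathcal V(x))|}{N_x}\le Ch\,F(x)+C\,G(x),$$
where
$$F(x)=\sqrt{\zeta_j+\log(e+\mu(B_j)h^{-d})},\qquad G(x)=\frac{\sqrt v\,H_s(\mathcal V(x))}{N_x}.$$
We have $\log^{p/2}(e+y)\le C(1+y)$ and $\sum_j\mu(B_j)\le C$, so $\mathbb E\|F\|_p^p\le C$. Thus $\|F\|_p\le C\delta^{-1/p}$ outside an event of probability $\delta/2$.

*Step 2: the information term.* Write $\ell'_t=\ell_t\mathbf 1\{\ell_t\le s\}$, and suppose that $|\ell'|_r\le K'$ for some $r\in[1,\infty]$. We claim that
$$\|G\|_p^2\le C\,\frac{vw_rK'}{m}\,h^{-d(1/r-2/p)_+}.\tag{7}$$
For $r=\infty$ this follows at once from Lemma 3. For $r<\infty$, put
$$y_j=\frac1m\sum_{t:\,X_t\in B_j}(\ell'_t/K')^r .$$
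Bounded overlap gives $\sum_jh^dy_j\le C$. On $Q_j$, Lemma 3 and (5) give $G^2\le C(vw_rK'/m)\,y_j^{1/r}$.

If $p\le2r$, Jensen's inequality gives $\sum_j\lambda(Q_j)y_j^{p/(2r)}\le C$. If $p>2r$, the bound $y_j\le Ch^{-d}$ shows that this sum is at most $Ch^{-d(p/(2r)-1)}$. Raising to the power $2/p$ proves (7).

*Step 3: the case $p\le2q$ or $p>d$.* Take $s=\infty$, $r=q$ and $K'=K$. Here $w_q\le C\omega$ and $D=d+2+d(1/q-2/p)_+$. So (6) and (7) give $\|G\|_p\le Ch$, which completes this case.

*Step 4: the case $2q<p\le d$.* Now $D=d+p/q$ and $\omega=1$. Take $s=m/v$, so that $K/s\le h^{p/q}$ by (6). With $r=p/2>q$, we have $|\ell'|_r^r\le s^{r-q}K^q$. Therefore
$$|\ell'|_r\le s(K/s)^{2q/p}\le sh^2 .$$
Since $r>1$, the factor $w_r$ is a constant, and (7) with $K'=sh^2$ gives $\|G\|_p\le Ch$.

It remains to control the observations with $\ell_t>s$. Jensen's inequality in each cell, (5) and bounded overlap give
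$$\int\left|\frac{W_\infty(\mathcal V(x))-W_s(\mathcal V(x))}{N_x}\right|^pdx\le\frac Cn\sum_{t=1}^n|\varepsilon_t|^p\,\mathbf 1\{\ell_t>s\}.\tag{8}$$
On our event, the number of times with $\ell_t>s$ is at most $n(K/s)^q\le nh^p$. We may therefore replace the indicator in (8) by $\chi_t$, the indicator that $t$ is among the first $\lfloor nh^p\rfloor$ such times.

The variable $\chi_t$ is $\sigma(\mathcal F_{t-1},X_t)$-measurable, and $\sum_t\chi_t\le nh^p$ always. By (E), $\mathbb E\sum_t\chi_t|\varepsilon_t|^p\le Cnh^p$. So (8) is at most $Ch^p/\delta$ outside a further event of probability $\delta/2$. ∎

### Proof of Corollary 8

We check (5), up to constants, on the event of Proposition 5. In both cases $N_x\ge k\ge nh^d$. Also $k\le2nh^d$, because $nh^d\ge1$.

A leaf $V$ satisfies $nb\lambda(V)\le2\beta k+C_0\Lambda\le Ck$. Hence $\operatorname{diam}V\le\sqrt d\,\beta\lambda(V)^{1/d}\le Ch$.

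For nearest neighbors, take for $\mathcal A$ the open and closed balls intersected with the cube. Let $R$ be the distance from $x$ to its $k$-th neighbor. The open ball of radius $R$ around $x$ contains fewer than $k$ points, and its intersection with the cube has volume at least $(R/\sqrt d)^d$. The same computation gives $R\le Ch$.

The proof of Theorem 7 now applies. ∎

### Proof of Theorem 9

Let $h_*=(\omega K/n)^{1/D}$, which equals $r_p$ up to a constant. For large $n$ we have $h_*\le n^{-1/(4D)}\le1/2$. Put $m=nh^d$.

*Step 1: two simple cases.* In both, we use the i.i.d. uniform design.

If $h>h_*$, take $g(x)=x_1$. The estimator is constant on rectangles whose first side is at least $h/3$. Hence $\|\hat g_h-g\|_p\ge\|\hat g_h-g\|_1\ge h/12$.

If $h\le h_*$ and $m<32$, take $g=1$. Each cube is empty with probability $(1-h^d)^n\ge e^{-64}$, and the error on an empty cube is $1$. A variable in $[0,1]$ with mean at least $\alpha$ is at least $\alpha/2$ with probability at least $\alpha/2$. Applied to the fraction of empty cubes, this settles the case.

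From now on, $h\le h_*$, $m\ge32$ and $g=0$.

*Step 2: the design.* Set
$$\varphi=\begin{cases}1,&p\le2q,\\ h_*^{\min(d,p)},&p>2q,\end{cases}\qquad\kappa=K\varphi^{-1/q},\qquad e_*=h_*\varphi^{-1/p}\le1 .$$
In all cases $h_*^{D-d-2}=\varphi^{1/q-2/p}$. Consequently,
$$\frac{\omega\kappa}{m}\ge\frac{\omega\kappa}{nh_*^d}=e_*^2.\tag{9}$$
Mark $R=\lfloor\varphi h^{-d}\rfloor$ cubes. Since $\varphi\ge h^d$, we have $\varphi/2\le Rh^d\le\varphi$.

A *schedule* is a list of positive integers $m_1,\dots,m_k$ such that
$$\sum_im_i\le\frac m8,\qquad\Big(\frac1m\sum_im_i(3i)^q\Big)^{1/q}\le\kappa .\tag{10}$$
For $q=\infty$, the second condition means $3k\le\kappa$. Put $\Gamma=\sum_i\sqrt{m_i}$.

At each time, choose a cube uniformly and independently of the past. For $t\le\lceil n/2\rceil$, draw $X_t$ uniformly in that cube. This ensures $\bar P\ge\lambda/2$. At later times do the same, unless the cube is marked and its search is unfinished.

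The search in a marked cube uses the relative first coordinate and starts from $J_1=(1/3,2/3)$. At stage $i\le k$, the next $m_i$ points of this cube are drawn uniformly in the slab over the middle third of $J_i$. Let $G_i$ be the sum of their responses. Then $J_{i+1}$ is the right third of $J_i$ if $G_i>0$, and the left third otherwise.

A point of stage $i$ has $\ell_t=(i+1)\log3\le3i$. All other points have $\ell_t=0$. By (10), $|\ell|_q\le(Rh^d)^{1/q}\kappa\le K$.

*Step 3: the resulting error.* Fix a marked cube. By Markov's inequality, it receives more than $4m$ points with probability at most $1/4$. Its number of points after time $\lceil n/2\rceil$ is binomial with mean at least $m/3$. By Chebyshev's inequality, this number is below $m/8$ with probability at most $8/m\le1/4$. So with probability at least $1/2$, the search finishes and the cube holds at most $4m$ points.

This event depends only on the sequence of chosen cubes. Condition on such a sequence. Then $G_i\sim\mathcal N(0,m_i)$, and $U=\sum_i\max(G_i,0)$ satisfies
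$$\mathbb EU=\Gamma/\sqrt{2\pi},\qquad\mathbb EU^2\le\Gamma^2/2 .$$
By the Paley–Zygmund inequality, $U\ge\Gamma/6$ with probability at least $1/(4\pi)$.

Consider the split at the midpoint of $J_{k+1}$. Its left child contains the points of stage $i$ exactly when $G_i>0$. The sum of the responses in that child is therefore $U+U'$, where $U'$ comes from the points outside the search. The design never uses those responses. Given all covariates and all search responses, $U'$ is thus centered Gaussian, possibly zero, and it is nonnegative with probability at least $1/2$.

Hence, with probability at least $1/(16\pi)$, the cube has at most $4m$ points and an admissible child has response sum at least $\Gamma/6$. The least squares split maximizes $N_l\bar Y_l^2+N_r\bar Y_r^2$, formed from the counts and means of the two children. The maximum is then at least $(\Gamma/6)^2/(4m)$. Since $N_l+N_r\le4m$, one of the chosen children has $|\bar Y|\ge\Gamma/(24m)$. Its volume is at least $h^d/3$.

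By the elementary fact in Step 1, this happens in at least $R/(32\pi)$ marked cubes with probability at least $1/(32\pi)$. On that event,
$$\|\hat g_h-g\|_p\ge c\,\varphi^{1/p}\,\Gamma/m .$$
As $\varphi^{1/p}e_*=h_*$, it suffices to find a schedule with $\Gamma/m\ge ce_*$.

*Step 4: choice of the schedule.* Take $k=\lfloor\min(\kappa/3,m/8)\rfloor\ge1$ and $m_i=\lfloor m/(8k)\rfloor$. Then (10) holds and
$$\Gamma/m\ge\tfrac14\sqrt{k/m}\ge\tfrac1{16}\min\{1,\sqrt{\kappa/m}\}.\tag{11}$$
By (9), this is enough when $\omega=1$.

Suppose now that $\omega=\log(en)$. Then $q=1$, and either $p\le2$ and $e_*=h_*$, or $p>\max(2,d)$ and $e_*=h_*^{1-d/p}$. In both cases $e_*\le n^{-\eta}$ for some $\eta=\eta(d,p)>0$. If $\kappa/m\ge n^{-\eta}$, then (11) is again enough.

Otherwise, put $T=\kappa m/(8\log n)$ and $i_0=\lceil\kappa\rceil$. For large $n$, we have $\sqrt T\le n$ and $\sqrt T/(i_0+1)\ge n^{\eta/4}$. Choose
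$$m_i=\lfloor T/(i+i_0)^2\rfloor,\qquad1\le i\le\lfloor\sqrt T\rfloor-i_0 .$$
Then $\sum_im_i\le T/i_0\le m/8$ and $\sum_i3im_i\le3T\log n\le\kappa m$, so (10) holds. Moreover,
$$\Gamma\ge\sqrt{T/2}\,\log\frac{\sqrt T}{i_0+1}\ge c\sqrt{\kappa m\log n}.$$
By (9), $\Gamma/m\ge ce_*$. ∎

## 7 Auxiliary results

We quote two classical results.

**Theorem A** (Haussler [15]). Let $\mathcal A$ have VC dimension at most $v$, let $P$ be a probability measure, and let $0<u\le1$. A subfamily of $\mathcal A$ whose members are at mutual distance $P(A\triangle A')\ge u$ has at most $e(v+1)(2e/u)^v$ elements. In particular, a maximal such subfamily approximates every member of $\mathcal A$ to within less than $u$.

**Theorem B** (Vapnik and Chervonenkis; see [8, Theorem 5.1]). Let $P_J$ be the empirical measure of $J$ i.i.d. variables with law $P$. Let $\mathcal D$ be a class of sets with shattering coefficient $\mathbb S_{\mathcal D}$, and put $y=\log(4\mathbb S_{\mathcal D}(2J))+z$ with $z>0$. Each of the inequalities
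$$P(A)-P_J(A)\le2\sqrt{P(A)y/J},\qquad P_J(A)-P(A)\le2\sqrt{P_J(A)y/J}$$
holds for all $A\in\mathcal D$ with probability at least $1-e^{-z}$. The second implies $JP_J(A)\le2JP(A)+4y$.

Add a point $\partial$ to $S_X$, and let $\nu$ be the average of $\mu$ and the unit mass at $\partial$. Let $(\xi_t,\eta_t)_{t\le n}$ take values in $(S_X\cup\{\partial\})\times\mathbb R$ and be adapted to a filtration $(\mathcal G_t)$. For $M\ge2$, we call it *$M$-dominated* if
$$\mathbb P(\xi_t\in\cdot\mid\mathcal G_{t-1})\le M\nu,\qquad\mathbb E[e^{u\eta_t}\mid\mathcal G_{t-1},\xi_t]\le e^{\sigma^2u^2/2}\quad(u\in\mathbb R).$$
The next lemma is a form of the coupling of [14, 6] that keeps track of the noise.

**Lemma 10.** Given an $M$-dominated sequence, one can construct an i.i.d. sequence $Z=(Z_j)_{j\ge1}$ with law $\nu$, indicators $\alpha_j$, and variables $e_j$ vanishing when $\alpha_j=0$, with the following properties.

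(a) Exactly $n$ indices have $\alpha_j=1$. The corresponding pairs $(Z_j,e_j)$, in order, have the law of $(\xi_t,\eta_t)_{t\le n}$.

(b) For $z\ge1$, with probability at least $1-e^{-z}$, all these indices are at most $J=\lceil8M(n+z)\rceil$.

(c) For every finite set $T$ of indices determined by $Z$, and all $r,y>0$,
$$\mathbb P\Big(\Big|\sum_{j\in T}e_j\Big|>\sigma\sqrt{2ry},\ \ \sum_{j\in T}\alpha_j\le r\ \Big|\ Z\Big)\le2e^{-y}.$$

*Proof.* By the tower property, we may use the natural filtration. Let $f_t$ be a jointly measurable density, with respect to $\nu$, of $\xi_t$ given the previous pairs. Take also a regular conditional law of $\eta_t$ given these pairs and $\xi_t$. After changes on null sets, $f_t\le M$ and this conditional law is sub-Gaussian for every history.

Let $U_j,U'_j$ be independent uniform variables, independent of $Z$. Scan $j=1,2,\dots$. Suppose that $t-1<n$ pairs have been produced, and evaluate $f_t$ at this history. Accept $j$, that is, set $\alpha_j=1$, if $MU_j\le f_t(Z_j)$. In that case, generate $e_j$ from $U'_j$ according to the conditional law of $\eta_t$. In all other cases set $\alpha_j=e_j=0$. This is rejection sampling, so (a) holds.

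Until the $n$-th acceptance, each trial succeeds with conditional probability $1/M$. The failure probability in (b) is therefore
$$\mathbb P(\mathrm{Bin}(J,1/M)<n)\le e^{-J/(8M)}\le e^{-z}.$$

For (c), let $\mathcal H_j$ be generated by the whole sequences $Z$ and $U$ and by $U'_1,\dots,U'_j$. Then $\alpha_j$ is $\mathcal H_{j-1}$-measurable, and $\mathbb E[e^{ue_j}\mid\mathcal H_{j-1}]\le e^{\sigma^2u^2\alpha_j/2}$. Hence
$$\mathbb E\Big[\exp\sum_{j\in T}\big(ue_j-\sigma^2u^2\alpha_j/2\big)\ \Big|\ Z\Big]\le1 .$$
Apply Markov's inequality with $u=\pm\sigma^{-1}\sqrt{2y/r}$. ∎

**Lemma 11.** For an $M$-dominated sequence, put $W'(A)=\sum_t\eta_t\mathbf 1_A(\xi_t)$ and $N'(A)=\sum_t\mathbf 1_A(\xi_t)$. Let $\mathcal A,B,m_B,z$ be as in Theorem 2. With probability at least $1-e^{-z}$, for all $A\in\mathcal A$ with $A\subset B$ and $N'(A)\ge1$,
$$|W'(A)|\le C\sigma\sqrt{N'(A)\Big(v\log M+v\log\Big(e+\frac{m_B}{N'(A)}\Big)+z\Big)},$$
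where $C$ is universal.

*Proof.* We use Lemma 10. Let $Q=\#\{j\le J:Z_j\in B\}$. Since $\mathbb Ee^Q\le e^{2J\nu(B)}$, with probability at least $1-e^{-z}$,
$$Q\le J\mu(B)+z\le Q_0:=10Mm_B(1+z/v).$$
Condition on a value of $Z$ for which this holds.

The traces $T_A=\{j\le J:Z_j\in A\}$, for $A\in\mathcal A$ with $A\subset B$, form a class of VC dimension at most $v$ on at most $Q_0$ points. For $k\ge0$ with $2^k\le Q_0$, put $L_k=\log(eQ_0/2^k)$. By Theorem A there is a family $\mathcal N_k$ of traces, with $\log|\mathcal N_k|\le CvL_k$, such that each trace $T$ has some $\pi_kT\in\mathcal N_k$ with $|T\triangle\pi_kT|<2^k$. In particular, $\mathcal N_0$ contains every trace.

Apply Lemma 10(c), with $r=2^{k+2}$ and $y_k=C'vL_k+z$, to the following sets:

- every member of $\mathcal N_k$;
- when $k\ge1$, the sets $T\setminus\pi_kT$ and $\pi_kT\setminus T$ for every $T\in\mathcal N_{k-1}$.

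For a large enough universal $C'$, the failure probabilities at level $k$ sum to at most $e^{-z-L_k}$. Since $\sum_ke^{-L_k}\le2/e$, the total is at most $e^{-z}$.

Suppose that none of these failures occurs and that the event in Lemma 10(b) holds. Given $A$, choose $k$ with $2^k\le N'(A)<2^{k+1}$. Then $2^k\le Q_0$. Define $T_0=T_A$ and $T_i=\pi_iT_{i-1}$ for $1\le i\le k$.

We have $|T_0\triangle T_k|<2^{k+1}$, so $T_k$ contains at most $2^{k+2}$ accepted indices. Each of the two differences between $T_{i-1}$ and $T_i$ has fewer than $2^i$ elements. Telescoping gives
$$|W'(A)|\le C\sigma\sum_{i=0}^k\sqrt{2^i(vL_i+z)}\le C\sigma\sqrt{2^k(vL_k+z)},$$
where we used $L_i=L_k+(k-i)\log2$ and $L_k\ge1$. Finally,
$$vL_k\le v\log\big(20eMm_B/N'(A)\big)+z .$$
This proves the bound with probability at least $1-3e^{-z}$. Replace $z$ by $z+\log3$ to conclude. ∎

## References

[1] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

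[2] J. Bettinger, F. Portier and A. Saumard. A theory of shape regularity for local regression maps. arXiv:2501.18204, 2025.

[3] J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

[4] J. Bettinger, F. Portier and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.

[5] M. Blanchard, A. Shetty and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

[6] A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.

[7] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

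[8] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9:323–375, 2005.

[9] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[10] S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. arXiv:2410.23644, 2024.

[11] R. A. Davis and M. S. Nielsen. Modeling of time series using random forests: theoretical developments. *Electron. J. Stat.* 14:3644–3671, 2020.

[12] Y. Gao, Y. Hou and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.

[13] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34:1143–1216, 2006.

[14] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. arXiv:2102.08446, 2021.

[15] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69:217–232, 1995.

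[16] M. Ledoux and M. Talagrand. Conditions d'intégrabilité pour les multiplicateurs dans le TLC banachique. *Ann. Probab.* 14:916–921, 1986.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Mach. Learn.* 2:285–318, 1988.

[18] A. Rakhlin, K. Sridharan and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. *NeurIPS*, 2011.

[19] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10:1040–1053, 1982.
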